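\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
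\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\bm{1}_p}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Th}{\bm{\Theta}}

\begin{document}

\title{\bf A short proof of the Lasso rate in partially linear regression models with latent factors, under two identifiability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Hao, Tang and Guo (2025) state that their penalized estimator for the Factor-Adjusted sparse Partially Linear regression Model (FAPLM) attains the $\ell_1$- and $\ell_2$-rates of the Lasso. In this paper, we give a short proof that uses no consistency theory for estimated factors. It consists of one entrywise concentration lemma, Weyl's inequality and the basic inequality of the Lasso. We keep the original setting of sub-Gaussian variables, pervasive factors and smooth conditional means, with weaker growth restrictions. We make explicit two conditions: the factors have conditional mean zero given the nonparametric covariate (a weaker condition suffices), and at most a small fraction of the coefficients are nonzero (this is automatic when $p\gtrsim\sqrt n$). Two examples show that the statement is false if either condition is simply omitted. For factors with conditional mean zero, a precision matrix with bounded absolute row sums and suitable tuning, the same argument also justifies the bootstrap calibration of the debiased test under the null hypothesis.

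\medskip
\noindent\textbf{Keywords:} B-spline; Lasso; Latent factor; Partially linear model; Principal components.
\end{abstract}

\section{Introduction}

Regression problems in genomics and economics often involve many strongly correlated predictors, together with a covariate whose effect is nonlinear. For such data, \citet{shi2025} introduced the FAPLM,
\begin{align}
Y&=\bu^\top\bbeta_0+\bff^\top\bphi_0+g_0(Z)+\varepsilon,\qquad \bphi_0=\bB^\top\bbeta_0,\label{model}\\
\text{with}\quad \bx&=\bB\bff+\bu.\label{factor}
\end{align}
One observes $n$ independent copies of $(Y,\bx,Z)\in\R\times\R^p\times[0,1]$. The factor vector $\bff\in\R^K$ and the idiosyncratic vector $\bu\in\R^p$ are latent, centered and uncorrelated with each other. The error $\varepsilon$ is centered, has a fixed variance $\sigma_\varepsilon^2>0$, and is independent of $(\bff,\bu,Z)$. The vector $\bbeta_0$ has $s$ nonzero entries, $K$ is fixed, and $p\to\infty$ with $n$. Their estimator $\hat\bbeta$ combines principal components, B-splines and an $\ell_1$-penalty of level $\lambda\asymp\sqrt{(\log p)/n}$. Their main result, Theorem 4.1, is that
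\begin{equation}\label{rate}
\|\hat\bbeta-\bbeta_0\|_2=O_{\mathbb P}(\lambda\sqrt s)\qquad\text{and}\qquad\|\hat\bbeta-\bbeta_0\|_1=O_{\mathbb P}(\lambda s).
\end{equation}

This result draws on two lines of work. For partially linear models, the method of partialling out $Z$ goes back to \citet{robinson1988}. The fact that approximation errors enter only through their products appears in \citet{donald1994}, and in high dimensions in \citet{zhu2017}; see also \citet{lian2019}. For factor-adjusted regression, the usual analysis first shows that the estimated components are close to the true ones \citep{kneip2011,fan2020,fan2024}. The recent treatment of linear panel models by \citet{babii2026} also does so, and it takes the restricted eigenvalue condition for the projected design as an assumption. \citet{shi2025} import factor consistency from \citet{bayle2022} and \citet{fan2024}, the latter relying on \citet{wang2017}, and then track the factor and spline errors through the Lasso analysis. This description is based on their main text; we have not seen their supplement, and we know of no other proof of \eqref{rate}.

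Our proof never compares an estimated factor, loading or idiosyncratic component with its target. Adding the principal components to the regression amounts to adding to $\bbeta$ an unpenalized vector $\bd$ from the leading sample eigenspace. On that space the covariance of $\bx$ is at least of order $p$, so $\|\bd\|_1$ is at most a constant times the prediction norm of $\bd$. The ordinary Lasso argument can then absorb $\bd$. The contributions are as follows.
\begin{itemize}
\item We prove \eqref{rate} from a subset of the original assumptions and two identifiability conditions (Theorem \ref{thm:main}). First, the requirement of \citet{shi2025} that $\bff$ and $Z$ be uncorrelated is read as $\E(\bff|Z)=\bm0$, or is replaced by a condition weaker than that. Second, $s/p$ is below a small constant, which their sparsity condition already implies when $p\gtrsim\sqrt n$.
\item We show that neither condition can be omitted (Proposition \ref{prop:ex}). The estimator can be inconsistent if one assumes only $\Cov(\bff,Z)=\bm0$, or if $s=p$. Thus the most literal reading of the original statement is false, and Theorem \ref{thm:main} is a corrected form of it.
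\item As a by-product, we obtain the Gaussian and bootstrap approximations for their test under the null hypothesis (Theorem \ref{thm:test}). Here we need $\E(\bff|Z)=\bm0$, a precision matrix with bounded absolute row sums, $(\log p)^{12}=O(n)$ and a stated range of tuning parameters.
\end{itemize}

Several ingredients are borrowed. The closest antecedent is \citet[(3.6) and (3.9)]{kneip2011}, who note that principal components correspond to many small regression coefficients, and who also start from entrywise covariance bounds. Related viewpoints are the sparse-plus-dense decomposition of \citet{lava2017} and the diversified weights of \citet{fanliao2022}. In the linear model, Theorem 2.2 of \citet{fan2024} shows that the factor error leaves the rate when $\bphi_0=\bB^\top\bbeta_0$, and it assumes $s/p\to0$. The basic inequality and the entrywise comparison of Gram matrices are standard \citep{bickel2009,geer2009}. Our contribution is to combine these ideas so that factor consistency is not needed.

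Section \ref{sec:method} recalls the estimator and rewrites it, and Section \ref{sec:inf} recalls the test. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. Appendix \ref{app:main} contains the whole proof of the main theorem. Appendix \ref{app:other} proves the two other results.

\medskip
\textbf{Notations.} We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual vector norms, and $\|\ba\|_n=\|\ba\|_2/\sqrt n$ for $\ba\in\R^n$. For a matrix $\bm A$, the $j$-th column is $\bm A_j$, the largest absolute entry is $\|\bm A\|_{\max}$, and the largest absolute row sum is $\|\bm A\|_\infty$. For symmetric matrices, $\lambda_k(\cdot)$ is the $k$-th largest eigenvalue and $\succeq$ is the positive semidefinite order. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$; for a vector it is the supremum over unit directions. The letters $c,C$ denote positive constants that may change from line to line and depend only on the constants in the assumptions. We abbreviate ``with probability tending to one'' to w.h.p., and put
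\[
\eta=\sqrt{(\log p)/n}.
\]

\section{Methodology}\label{sec:method}

\subsection{Reformulation of FAPLM}

Let $\bY,\bX,\bF,\bU,\bZ,\beps$ contain the $n$ observations as rows. Since $\bphi_0=\bB^\top\bbeta_0$, model \eqref{model}--\eqref{factor} says exactly that
\begin{equation}\label{linear}
\bY=\bX\bbeta_0+\be,\qquad \be=g_0(\bZ)+\beps.
\end{equation}

Let $r=m+\nu$, with $m$ an integer and $\nu\in(0,1]$. Let $\mathcal H_r$ be the class of functions on $[0,1]$ whose $m$-th derivative is $\nu$-H\"older with a given constant. Take a B-spline basis of size $M_n$, with quasi-uniform knots and a fixed order at least $r$. Every $g\in\mathcal H_r$ is within $CM_n^{-r}$ of its span in the supremum norm \citep[Chapter 6]{schumaker2007}. Let $\bPi\in\R^{n\times M_n}$ be the basis evaluated at $\bZ$, let $\bP$ be the orthogonal projection onto its column space, and put $\bR=\bI_n-\bP$. Throughout, $M_n\asymp n^{1/(2r+1)}$, so that
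\begin{equation}\label{spline}
\|\bR\,g(\bZ)\|_2^2\le CnM_n^{-2r}\le CM_n\qquad(g\in\mathcal H_r).
\end{equation}

\subsection{Factor estimation}

Let $\hat\bF/\sqrt n$ consist of $K$ leading orthonormal eigenvectors of $\bX\bX^\top$, and let $\hat\bU=(\bI_n-n^{-1}\hat\bF\hat\bF^\top)\bX$. Denote by $\cE\subset\R^p$ the span of the corresponding eigenvectors of $\hat\Sig=n^{-1}\bX^\top\bX$, and by $\bH$ the orthogonal projection onto $\cE$. We shall see that $\lambda_K(\hat\Sig)>0$ w.h.p. In that case the singular value decomposition gives
\begin{equation}\label{svd}
\{\hat\bF\bphi:\bphi\in\R^K\}=\{\bX\bd:\bd\in\cE\},\qquad \hat\bU=\bX(\bI_p-\bH).
\end{equation}

\subsection{Regularization estimation}

The estimator of \citet{shi2025} is any solution of
\begin{equation}\label{est}
(\hat\bbeta,\hat\bphi,\hat\bxi)\in\mathop{\arg\min}_{\bbeta,\bphi,\bxi}\Big\{\tfrac12\|\bY-\hat\bU\bbeta-\hat\bF\bphi-\bPi\bxi\|_n^2+\lambda\|\bbeta\|_1\Big\}.
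\end{equation}
Fix $\bbeta$. By \eqref{svd}, as $\bphi$ varies, $\hat\bU\bbeta+\hat\bF\bphi$ runs through the vectors $\bX(\bbeta+\bd)$ with $\bd\in\cE$. Minimizing over $\bxi$ therefore turns \eqref{est} into
\begin{equation}\label{est2}
(\hat\bbeta,\hat\bd)\in\mathop{\arg\min}_{\bbeta\in\R^p,\ \bd\in\cE}\Big\{\tfrac12\big\|\bR\{\bY-\bX(\bbeta+\bd)\}\big\|_n^2+\lambda\|\bbeta\|_1\Big\}.
\end{equation}
The two problems have the same residual $\hat\be=\bR\{\bY-\bX(\hat\bbeta+\hat\bd)\}$. We work with \eqref{est2}, whose Gram matrix $\bS=n^{-1}\bX^\top\bR\bX$ involves no principal components.

\section{Inference}\label{sec:inf}

This section is used only in Theorem \ref{thm:test}. To test $H_0:\bbeta_0=\bm0$, put $\tilde\bU=\bR\hat\bU$ and $\tilde\Sig=n^{-1}\tilde\bU^\top\tilde\bU$. Let $\hat\Th$ be the CLIME estimator of \citet{cai2011}. That is, choose $\check\Th$ with rows of minimal $\ell_1$-norm subject to
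\begin{equation}\label{clime}
\|\check\Th\tilde\Sig-\bI_p\|_{\max}\le\delta_n,
\end{equation}
and symmetrize it by keeping, from each pair of transposed entries, one of smallest absolute value. \citet{shi2025} minimize the matrix $\ell_1$-norm under \eqref{clime} and take the solution to be symmetric; our proof applies unchanged to such a solution. Their debiased estimator and test statistic are
\[
\tilde\bbeta=\hat\bbeta+n^{-1}\hat\Th\tilde\bU^\top\hat\be,\qquad T_n=\sqrt n\,\|\tilde\bbeta\|_\infty/\hat\sigma_\varepsilon,\qquad\text{where }\hat\sigma_\varepsilon=\|\hat\be\|_n.
\]
Critical values come from the conditional law, given the data, of $\hat L=n^{-1/2}\|\hat\Th\tilde\bU^\top\bm\upsilon\|_\infty$, where $\bm\upsilon\sim\mathrm N(\bm0,\bI_n)$ is independent of the data. We denote this conditional probability by $\Pr^*$.

\section{Theoretical results}\label{sec:theory}

Put $\bx^*=\bx-\E(\bx|Z)$ and $\bu^*=\bu-\E(\bu|Z)$, with data matrices $\bX^*$ and $\bU^*$. Let $\Sig,\Sig^*,\Sig_u,\Sig_u^*$ be the covariance matrices of $\bx,\bx^*,\bu,\bu^*$. The first assumption is the part of Assumptions 1--4 of \citet{shi2025} that we use.

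\begin{assumption}\label{a1}
The following conditions hold.
\begin{itemize}
\item[(i)] $\Cov(\bff)=\bI_K$, and $\|\bff\|_{\psi_2}$, $\|\bu\|_{\psi_2}$, $\|\varepsilon\|_{\psi_2}$ and $\|\bB\|_{\max}$ are at most $C$.
\item[(ii)] $\lambda_{\min}(\bB^\top\bB)\ge cp$ and $\lambda_{\min}(\Sig_u^*)\ge c$.
\item[(iii)] For some $r\ge1.5$, the class $\mathcal H_r$ contains $g_0$ and all components of $\E(\bu|Z)$.
\end{itemize}
\end{assumption}

In particular, $\Sig=\bB\bB^\top+\Sig_u$ and $c\bI_p\preceq\Sig_u^*\preceq\Sig_u\preceq C\bI_p$. The second assumption takes the place of their requirement that $\bff$ and $Z$ be uncorrelated.

\begin{assumption}\label{a2}
One of the following conditions holds.
\begin{itemize}
\item[(a)] $\E(\bff|Z)=\bm0$; equivalently, $\bff$ is uncorrelated with every bounded function of $Z$.
\item[(b)] The components of $\E(\bff|Z)$ belong to $\mathcal H_r$, and $\Sig^*\succeq c\,\Sig$.
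\end{itemize}
\end{assumption}

\begin{remark}\label{rem:ab}
Condition (a) is a special case of (b). Under (a), we have $\bx^*=\bB\bff+\bu^*$ and $\E(\bff\bu^{*\top})=\bm0$, so that $\Sig^*=\bB\bB^\top+\Sig_u^*\succeq c\,\Sig$. The inequality in (b) says that $Z$ does not predict any linear combination of $\bx$ almost perfectly. It permits correlation between $\bff$ and $Z$.
\end{remark}

\subsection{Estimation error}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, $M_n\asymp n^{1/(2r+1)}$ and $(\log p)^6=O(n)$. There are constants $A,c_*,C>0$ such that, if
\[
\lambda\ge A\sqrt{(\log p)/n}\qquad\text{and}\qquad 0\le s\le c_*\min\big\{\sqrt{n/\log p},\ p\big\},
\]
then w.h.p.\ every solution of \eqref{est} satisfies
\[
\|\hat\bbeta-\bbeta_0\|_2\le C\lambda\sqrt s\qquad\text{and}\qquad\|\hat\bbeta-\bbeta_0\|_1\le C\lambda s.
\]
\end{theorem}

\begin{remark}
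\citet{shi2025} assume $(\log p)^{12}=O(n)$ and $s=o\{\sqrt n/\log p+\sqrt{n/(M_n\log p)}\}$. These imply $(\log p)^6=O(n)$ and $s=o(\sqrt{n/\log p})$, and also $s=o(p)$ when $p\gtrsim\sqrt n$. Their choice $\lambda=O(\eta)$ is understood, as usual, as a sufficiently large multiple of $\eta$. We do not use their bound on $\|\bbeta_0\|_\infty$, their assumption on pilot estimators, or their conditions on fourth moments of $\bu$ and on the row sums of $\Sig_u$.
\end{remark}

The next result explains the presence of Assumption \ref{a2} and of the bound $s\le c_*p$.

\begin{proposition}\label{prop:ex}
Let $\lambda=A\eta$, where $A$ is any sufficiently large constant. There are two models that satisfy all hypotheses of Theorem 4.1 of \citet{shi2025}, with ``uncorrelated'' read as $\Cov(\bff,Z)=\bm0$, in which $\lambda\sqrt s\to0$ but $\|\hat\bbeta-\bbeta_0\|_2\ge1$ w.h.p. In the first, $s=1$ and $p=n$. In the second, $\E(\bff|Z)=\bm0$ and $s=p=\lfloor n^{1/4}\rfloor$.
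\end{proposition}

\subsection{Asymptotic properties of the debiased estimator}

Let $\Th=(\Sig_u^*)^{-1}$, $\bV\sim\mathrm N(\bm0,\sigma_\varepsilon^2\Th)$ and $\rho=\eta+p^{-1/2}$.

\begin{theorem}\label{thm:test}
Suppose that Assumptions \ref{a1} and \ref{a2}(a) hold, $\|\Th\|_\infty\le C$, $M_n\asymp n^{1/(2r+1)}$ and $(\log p)^{12}=O(n)$. Let $\lambda\ge A\eta$ and $A\rho\le\delta_n=o\{(\log p)^{-2}\}$, where $A$ is a sufficiently large constant. Then, under $H_0$,
\begin{gather*}
\sup_{x>0}\big|\Pr(\sqrt n\|\tilde\bbeta\|_\infty\le x)-\Pr(\|\bV\|_\infty\le x)\big|\to0,\\
\sup_{x>0}\big|\Pr(T_n\le x)-{\Pr}^*(\hat L\le x)\big|\to0\quad\text{in probability}.
\end{gather*}
\end{theorem}

\begin{remark}
These are the conclusions of Theorems 4.2 and 4.3 of \citet{shi2025}, whose statements leave $\delta_n$ unspecified. The choice $\delta_n=A\rho$ is always admissible above. Their row-wise $\ell_q$-sparsity condition on $\Th$, with $q<1$, is not needed.
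\end{remark}

\section{Conclusions and discussions}\label{sec:conc}

Under Assumptions \ref{a1} and \ref{a2} and the growth conditions of Theorem \ref{thm:main}, the Lasso rate in the FAPLM rests on one spectral fact: the $K$-th sample eigenvalue is at least of order $p$. The proof needs no eigenvector perturbation bound and no lower bound on the spline Gram matrix.

The argument does use the relation $\bphi_0=\bB^\top\bbeta_0$, which is part of the FAPLM. If the factors had an additional effect on the response, as in \citet{fan2024}, one would also have to bound the part of that effect which $\hat\bF$ misses. We do not claim that Assumption \ref{a2} is the weakest possible, and we have not revisited the results of \citet{shi2025} on the estimation of $g_0$ or on power.

\appendix

\section{Proof of the main theorem}\label{app:main}

By Remark \ref{rem:ab}, we may suppose that Assumption \ref{a2}(b) holds.

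\subsection{A concentration lemma}

We use two classical inequalities. By Bernstein's inequality and a union bound, any $O(p^2)$ averages, each of $n$ i.i.d.\ products of two variables with bounded $\psi_2$-norms, are w.h.p.\ all within $C\eta$ of their means, provided that $\eta\to0$ \citep[Lemma 2.7.7 and Theorem 2.8.1]{vershynin2018}. By the Marcinkiewicz--Zygmund inequality, that is, symmetrization followed by Khintchine's inequality, independent centered variables $\zeta_i$ satisfy $\E|\sum_i\zeta_i|^q\le(C\sqrt q)^q\,\E(\sum_i\zeta_i^2)^{q/2}$ for $q\ge2$.

\begin{lemma}\label{lem}
Under the conditions of Theorem \ref{thm:main}, w.h.p.\ each of
\[
\|\hat\Sig-\Sig\|_{\max},\qquad\|\bS-\Sig^*\|_{\max},\qquad n^{-1}\|\bX^\top\bR\be\|_\infty,\qquad\big|\|\bR\be\|_n^2-\sigma_\varepsilon^2\big|
\]
is at most $C\eta$.
\end{lemma}

\begin{proof}
Treat $\be$ as an extra column by setting $\bX_0=\be$ and $\bX_0^*=\beps$. For $0\le j\le p$, write $\bX_j=\bX_j^*+\bG_j$, where $\bG_j=\E(\bX_j|\bZ)$. By \eqref{spline}, $\|\bR\bG_j\|_2^2\le CM_n$. The entries of $\bx$ have bounded $\psi_2$-norms, and by Jensen's inequality so do those of $\bx^*$. Bernstein's inequality gives the first bound. It also puts every $n^{-1}\bX_j^{*\top}\bX_k^*$ within $C\eta$ of its mean, which is $\Sigma^*_{jk}$ if $j,k\ge1$, zero if exactly one index is $0$, and $\sigma_\varepsilon^2$ if both are. It remains to bound
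\begin{equation}\label{diff}
\begin{split}
\bX_j^\top\bR\bX_k-\bX_j^{*\top}\bX_k^*={}&-(\bP\bX_j^*)^\top\bP\bX_k^*+(\bR\bG_j)^\top\bR\bG_k\\
&+\bX_j^{*\top}\bR\bG_k+\bX_k^{*\top}\bR\bG_j.
\end{split}
\end{equation}

Let $q=\log(np)$, and let $\ba\in\R^n$ be a unit vector that depends only on $\bZ$. Given $\bZ$, the entries of $\bX_j^*$ are independent and centered. Applying the Marcinkiewicz--Zygmund inequality conditionally and then taking expectations, we get
\[
\E|\ba^\top\bX_j^*|^q\le(C\sqrt q)^q\,\E\max_i|X_{ij}^*|^q\le n(Cq)^q.
\]
Since $n\le\exp(q)$, Markov's inequality gives $|\ba^\top\bX_j^*|\le Cq$, with a larger $C$, outside an event of probability $(np)^{-3}$. Apply this for every $j$ to an orthonormal basis of the range of $\bP$ and to the directions of the nonzero vectors $\bR\bG_k$. These are at most $(p+1)(M_n+p+1)$ applications. Hence w.h.p.\ $\|\bP\bX_j^*\|_2^2\le CM_nq^2$ and $|\bX_j^{*\top}\bR\bG_k|\le Cq\sqrt{M_n}$ for all $j,k$, and \eqref{diff} yields
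\begin{equation}\label{rem}
\max_{0\le j,k\le p}|\bX_j^\top\bR\bX_k-\bX_j^{*\top}\bX_k^*|\le CM_n\log^2(np).
\end{equation}
As $M_n\le Cn^{1/4}$ and $(\log p)^{3/2}\le Cn^{1/4}$, the right side is at most $C\sqrt{n\log p}=Cn\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:proof}

We work on the event of Lemma \ref{lem}, with $n$ large; the rest of the argument is deterministic. The constants below do not depend on $A\ge1$ or $c_*\le1$. Write $\|\bv\|_\Sigma=(\bv^\top\Sig\bv)^{1/2}$. Since $\Sig\succeq c\bI_p$ and $\|\Sig\|_{\max}\le C$, we have $c\|\bv\|_2\le\|\bv\|_\Sigma\le C\|\bv\|_1$ for all $\bv$. Put
\[
\Del=\hat\bbeta-\bbeta_0,\qquad\bw=\Del+\hat\bd,\qquad t=\|\bw\|_\Sigma.
\]

\emph{Step 1: the unpenalized part.} The operator norm of $\hat\Sig-\Sig$ is at most $Cp\eta=o(p)$, while $\lambda_K(\Sig)\ge\lambda_K(\bB\bB^\top)\ge cp$. By Weyl's inequality, $\lambda_K(\hat\Sig)\ge cp-o(p)$. For $\bd\in\cE$ we have $\bd^\top\Sig\bd\ge\{\lambda_K(\hat\Sig)-o(p)\}\|\bd\|_2^2$, and therefore
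\begin{equation}\label{key}
\|\bd\|_1\le\sqrt p\,\|\bd\|_2\le C\|\bd\|_\Sigma\qquad(\bd\in\cE).
\end{equation}
Apply this to $\hat\bd=\bw-\Del$, for which $\|\hat\bd\|_\Sigma\le t+C\|\Del\|_1$. The triangle inequality gives
\begin{equation}\label{two}
\|\bw\|_1\le C(t+\|\Del\|_1),\qquad\|\Del\|_2\le C(t+p^{-1/2}\|\Del\|_1).
\end{equation}

\emph{Step 2: the basic inequality.} Compare $(\hat\bbeta,\hat\bd)$ with $(\bbeta_0,\bm0)$ in \eqref{est2}. We use \eqref{linear} and the bound $\|\bbeta_0\|_1-\|\hat\bbeta\|_1\le2\sqrt s\|\Del\|_2-\|\Del\|_1$, and then Lemma \ref{lem} and \eqref{two}:
\begin{align*}
\tfrac12\bw^\top\bS\bw+\lambda\|\Del\|_1&\le n^{-1}\bw^\top\bX^\top\bR\be+2\lambda\sqrt s\,\|\Del\|_2\\
&\le C(\eta+\lambda\sqrt s)\,t+C(\eta+\lambda\sqrt{s/p})\,\|\Del\|_1.
\end{align*}
For $A$ large and $c_*$ small, the last term is at most $\lambda\|\Del\|_1/2$. Hence
\begin{equation}\label{basic}
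\bw^\top\bS\bw+\lambda\|\Del\|_1\le C(\eta+\lambda\sqrt s)\,t.
\end{equation}

\emph{Step 3: the rate.} Since $\bS\succeq\bm0$, \eqref{basic} and \eqref{two} show that $\|\Del\|_1$ and $\|\bw\|_1$ are at most $C(1+\sqrt s)t$. By Lemma \ref{lem} and $\Sig^*\succeq c\,\Sig$,
\[
\bw^\top\bS\bw\ge\bw^\top\Sig^*\bw-C\eta\|\bw\|_1^2\ge\{c-C\eta(1+s)\}\,t^2\ge ct^2/2
\]
for $c_*$ small. Inserting this into \eqref{basic} gives
\begin{equation}\label{t}
t\le C(\eta+\lambda\sqrt s).
\end{equation}
If $s\ge1$, then $t\le C\lambda\sqrt s$. So $\|\Del\|_1\le C\lambda s$, and \eqref{two} gives $\|\Del\|_2\le C\lambda\sqrt s$.

If $s=0$, then $\|\bw\|_1\le C\eta$. So $n^{-1}\|\bX^\top\hat\be\|_\infty=\|n^{-1}\bX^\top\bR\be-\bS\bw\|_\infty\le C\eta<\lambda$ for $A$ large. Optimality in \eqref{est2} requires $n^{-1}|\bX_j^\top\hat\be|=\lambda$ whenever $\hat\beta_j\ne0$. Hence $\hat\bbeta=\bm0=\bbeta_0$. \qed

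\section{Proofs of the other results}\label{app:other}

\subsection{Proof of Proposition \ref{prop:ex}}

Let $Z$ be uniform on $[0,1]$, and let $\varepsilon,N_0,\dots,N_p$ be standard Gaussian, all independent. Take $K=1$, $\bB=\one$ (the vector of ones), $g_0=0$, $r=2$ and cubic splines. The variable $h(Z)=\sqrt5(6Z^2-6Z+1)$ has mean zero and variance one, and is uncorrelated with $Z$. In both models $u_j=N_j$ for $j\ge2$. The other choices are
\begin{align*}
\text{Model 1:}\quad&f=\frac{N_1+h(Z)}{\sqrt2},\quad u_1=\frac{N_1-h(Z)}{\sqrt2},\quad p=n,\quad\bbeta_0=(1,0,\dots,0)^\top;\\
\text{Model 2:}\quad&f=N_0,\quad u_1=N_1,\quad p=\lfloor n^{1/4}\rfloor,\quad\bbeta_0=\one.
\end{align*}
In each, $f$ has variance one and is uncorrelated with $\bu$ and $Z$. Moreover $\Sig_u=\bI_p$, $\Sig_u^*\succeq\bI_p/2$, and $\E(\bu|Z)$ is polynomial. The $u_j$ are independent and sub-Gaussian, so $\E|\bu^\top\bu-p|^4\le Cp^2$, and the variances of the products $u_ju_k$ are bounded below. Thus Assumptions 1, 2 and 4 of \citet{shi2025} hold, as do their conditions on $\bbeta_0$, $s$ and $p$.

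We have $\Sig=\one\one^\top+\bI_p$, and w.h.p.\ $\|\hat\Sig-\Sig\|_{\max}\le C\eta$ by Bernstein's inequality. The top eigenvalue $\mu$ of $\hat\Sig$ and its unit eigenvector $\bv$ then satisfy
\[
\mu=p+1+O(p\eta),\qquad(\mu-1)\bv=(\one^\top\bv)\one+(\hat\Sig-\Sig)\bv.
\]
The last vector has entries $O(\eta\sqrt p)$. So the entries of $\bd=\sqrt p\,\bv\in\cE$ are within $C\eta$ of a common value. Since $\|\bd\|_2^2=p$, a suitable choice of sign gives $\|\bd-\one\|_\infty\le C\eta$. These bounds on $\hat\Sig$, $\mu$ and $\bv$ are their remaining Assumption 3.

In Model 1, $x_1=2f-\sqrt2h(Z)$, and so
\[
\bX_1+\sqrt2\,h(\bZ)-2\bX\bd/p=-2\bU\one/p-2\bX(\bd-\one)/p.
\]
The right side has $\|\cdot\|_n$-norm at most $C\eta$ w.h.p., because $\E\|\bU\one/p\|_n^2=1/n=o(\eta^2)$ and $\|\bd-\one\|_1/p\le C\eta$. The residual $\hat\be$ is orthogonal to the unpenalized vectors $h(\bZ)$ and $\bX\bd$. Comparison with the zero fit gives $\|\hat\be\|_n\le\|\bY\|_n\le C$ w.h.p. Hence $n^{-1}|\bX_1^\top\hat\be|\le C\eta<\lambda$, which forces $\hat\beta_1=0$.

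In Model 2, we use that all entries of $\bd$ are positive. If all entries of $\hat\bbeta$ were positive, moving a small positive multiple of $\bd$ from $\hat\bbeta$ to $\hat\bd$ would lower the penalty in \eqref{est2} without changing the fit. So some $\hat\beta_j\le0$.

In both models, therefore, $\|\hat\bbeta-\bbeta_0\|_2\ge1$ w.h.p., whereas $\lambda\sqrt s\to0$. \qed

\subsection{Proof of Theorem \ref{thm:test}}

We use Corollary 2.1 and Lemmas 2.1 and 3.1 of \citet{cck2013}, applied to the coordinates of a vector and their negatives. For a centered Gaussian vector $\bm N\in\R^p$ with variances in $[c,C]$, they give the following.
\begin{itemize}
\item[(G1)] Let $\bm\zeta_1,\dots,\bm\zeta_n$ be i.i.d.\ and centered, with the covariance of $\bm N$ and $\E\exp(|\zeta_{ij}|/C)\le2$. If $\log^7(np)\le Cn^{1-c}$, the Kolmogorov distance between $\|n^{-1/2}\sum_i\bm\zeta_i\|_\infty$ and $\|\bm N\|_\infty$ tends to zero.
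\item[(G2)] If $\epsilon_n\sqrt{\log p}\to0$, then $\sup_x\Pr(|\|\bm N\|_\infty-x|\le\epsilon_n)\to0$.
\item[(G3)] If $\bm N'$ is centered Gaussian and $\|\Cov(\bm N')-\Cov(\bm N)\|_{\max}\le D\le1$, the Kolmogorov distance between $\|\bm N'\|_\infty$ and $\|\bm N\|_\infty$ is at most $CD^{1/3}\log^{2/3}(2p/D)$.
\end{itemize}
We work on the event where Lemma \ref{lem} and \eqref{rem} hold, and where $n^{-1}\bF^\top\bF$ and $n^{-1}\bU^{*\top}\bU^*$ are entrywise within $C\eta$ of their means. This event occurs w.h.p. Recall that $\Sig^*=\bB\bB^\top+\Sig_u^*$.

\emph{Step 1: the projection.} Let $\|\ba\|_1\le C$ and $\bv=(\bI_p-\bH)\ba$. We claim that
\begin{equation}\label{proj}
\|\bH\ba\|_2\le Cp^{-1/2},\quad\|\bv\|_1\le C,\quad\|\bB^\top\bv\|_2\le C\rho,\quad|\bv^\top\bS\bd|\le C\rho\|\bd\|_\Sigma\ \ (\bd\in\cE).
\end{equation}
The first two bounds follow from $\lambda_K(\hat\Sig)\|\bH\ba\|_2^2\le\ba^\top\hat\Sig\ba\le C$. Next, $\bv^\top\hat\Sig\bd=0$ for $\bd\in\cE$. Each of $\bS$ and $\bB\bB^\top$ differs from $\hat\Sig$ by a matrix of bounded operator norm plus a matrix with entries $O(\eta)$. By \eqref{key},
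\[
|\bv^\top\bS\bd|+|\bv^\top\bB\bB^\top\bd|\le C\|\bd\|_2+C\eta\|\bd\|_1\le C\rho\|\bd\|_\Sigma,
\]
which contains the fourth bound. Also by \eqref{key}, $\|\bB^\top\bd\|_2^2=\|\bd\|_\Sigma^2-\bd^\top\Sig_u\bd\ge\|\bd\|_\Sigma^2/2$ on $\cE$. Hence $\bB^\top$ maps the $K$-dimensional space $\cE$ onto $\R^K$. Choosing $\bd\in\cE$ with $\bB^\top\bd=\bB^\top\bv$ in the last display gives the third bound.

\emph{Step 2: the precision matrix.} We have $\tilde\Sig=(\bI_p-\bH)\bS(\bI_p-\bH)$. Lemma \ref{lem} and \eqref{proj}, applied to the coordinate vectors, give $\|\tilde\Sig-\Sig_u^*\|_{\max}\le C\rho$. We now argue as in \citet{cai2011}. For $A$ large, $\Th$ satisfies \eqref{clime}, so $\|\check\Th\|_\infty\le\|\Th\|_\infty$. The identity
\[
\check\Th-\Th=\{(\check\Th\tilde\Sig-\bI_p)+\check\Th(\Sig_u^*-\tilde\Sig)\}\Th
\]
then gives $\|\check\Th-\Th\|_{\max}\le C\delta_n$. Symmetrization preserves both bounds. Thus \eqref{proj} applies to $\bgam_j=(\bI_p-\bH)\hat\Th_j$, and $\bb_j=\bgam_j-\Th_j$ satisfies
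\begin{equation}\label{b}
\|\bb_j\|_1\le C,\qquad\|\bb_j\|_\infty\le C\delta_n,\qquad\|\bb_j\|_2^2\le C\delta_n.
\end{equation}

\emph{Step 3: linearization.} Under $H_0$, Appendix \ref{app:proof} gives $\hat\bbeta=\bm0$ and $\|\hat\bd\|_1+\|\hat\bd\|_\Sigma\le C\eta$. So $\hat\be=\bR(\be-\bX\hat\bd)$, and $|\hat\sigma_\varepsilon-\sigma_\varepsilon|\le C\eta$ by Lemma \ref{lem}. Put $\bW=n^{-1/2}\Th\bU^{*\top}\beps$. Since $\bX^*=\bF\bB^\top+\bU^*$,
\[
\sqrt n\,\tilde\beta_j-W_j=\frac{\bgam_j^\top(\bX^\top\bR\be-\bX^{*\top}\beps)}{\sqrt n}-\sqrt n\,\bgam_j^\top\bS\hat\bd+\frac{(\bF\bB^\top\bgam_j+\bU^*\bb_j)^\top\beps}{\sqrt n}.
\]
Uniformly in $j$, the first term is $O(n^{-1/12})$ by \eqref{rem}, and the second is $O(\rho\sqrt{\log p})$ by \eqref{proj}. For the third, \eqref{proj} and \eqref{b} give
\[
\|\bF\bB^\top\bgam_j+\bU^*\bb_j\|_n^2\le C(\rho^2+\|\bb_j\|_2^2+\eta\|\bb_j\|_1^2)\le C\delta_n.
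\]
These vectors are functions of $(\bF,\bU,\bZ)$, and hence independent of $\beps$. The sub-Gaussian tail bound, applied conditionally, and a union bound show that w.h.p.\ the third term is $O(\sqrt{\delta_n\log p})$ for all $j$. All three bounds are $o\{(\log p)^{-1/2}\}$, so
\[
\|\sqrt n\,\tilde\bbeta-\bW\|_\infty=o_{\mathbb P}\{(\log p)^{-1/2}\}.
\]

\emph{Step 4: the distributions.} The first assertion follows from (G1), with $\bm\zeta_i=\Th\bu_i^*\varepsilon_i$, and (G2). By (G1) we also have $\|\bW\|_\infty\le C\sqrt{\log p}$ w.h.p. As $\eta\log p\to0$, it follows that $T_n=\|\bW\|_\infty/\sigma_\varepsilon+o_{\mathbb P}\{(\log p)^{-1/2}\}$. So the Kolmogorov distance between $T_n$ and $\|\bV\|_\infty/\sigma_\varepsilon$ tends to zero.

Given the data, $n^{-1/2}\hat\Th\tilde\bU^\top\bm\upsilon$ is centered Gaussian. By Lemma \ref{lem}, \eqref{proj} and \eqref{b}, its covariances are
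\begin{align*}
\bgam_j^\top\bS\bgam_k&=\bgam_j^\top\Sig_u^*\bgam_k+O(\rho)\\
&=\Theta_{jk}+(\bb_j)_k+(\bb_k)_j+\bb_j^\top\Sig_u^*\bb_k+O(\rho)=\Theta_{jk}+O(\delta_n).
\end{align*}
Since $p^{-1/2}\le\delta_n=o\{(\log p)^{-2}\}$, (G3) gives the second assertion. \qed

\end{document}
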